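\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\IHT}{\mathrm{IHT}}

\title{Distributed Iterative Hard Thresholding for Tobit Models in a Bounded Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse Tobit regression with $d$ covariates and sparsity $s$, when $N=nM$ observations are spread over $M$ machines. Yang, Zhu and Lian (2024) obtained a near-minimax rate for distributed iterative hard thresholding (IHT) with order $\log N/\log n$ rounds of communication, assuming $n\gg s^2\log d$ and a consistent initial value. Put $k=s\log(ed/s)$. We give an IHT method with messages of the same length whose squared error after $Q$ rounds is of order at most $k/N+\min(1,k/n)\{Ck/(n+M)\}^Q$. It needs no consistent initial value. Two rounds give the minimax rate for every $M$ if $n\gtrsim k^2$. If $k\le N^{1/2-\alpha}$ for a fixed $\alpha>0$, a bounded number of rounds suffices for every $n$, even $n=1$. Variants cover heterogeneous sites, zero inflation, and arbitrary signal and noise scales. A lower bound shows that, for each fixed $Q$, the rate is optimal among protocols that transmit weighted sums of covariates. It also shows that averaged gradients alone cannot achieve a bounded number of rounds.
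\end{abstract}

\noindent\textbf{\textit{Keywords---}} Censored regression; Communication rounds; Hard thresholding; Minimax rate; Score matching.

\section{Introduction}

A response that falls below the detection limit of an instrument is recorded only as being below that limit. Viral loads and pollutant concentrations are familiar examples. The Tobit model (Tobin, 1958) is the standard regression model for such measurements. In current studies the covariates may far outnumber the subjects, and the subjects may be divided among many sites, each too small to fit the model alone.

For a single high-dimensional sample, M\"uller and van de Geer (2016) analysed penalized censored least absolute deviations, and Jacobson and Zou (2024) analysed the penalized Tobit likelihood. IHT (Blumensath and Davies, 2009) replaces the penalty by a bound on the number of selected variables. Jain, Tewari and Kar (2014) proved that it converges globally under restricted strong convexity and smoothness.

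With distributed data, the usual approach corrects the loss of one machine by the average gradient of all machines (Shamir, Srebro and Zhang, 2014; Wang et al., 2017; Jordan, Lee and Yang, 2019). The sparse analyses in the last two papers contract the error by about $s\sqrt{\log d/n}$ per round. Lan, Lin and Wang (2024) treat the $\ell_0$ constraint in linear regression under a minimum signal condition. Gradient tracking needs no local sample size condition in linear regression, but uses logarithmically many rounds (Maros et al., 2025); Yang, Shi and Zhu (2026) combine it with IHT for quantile regression. The closest work to ours is Yang, Zhu and Lian (2024), henceforth YZL. Their Theorem 3 gives the error $\sqrt{s\log(d\vee n)/N}$ in the Tobit model after order $\log N/\log n$ rounds. It assumes $s^2\log(d\vee n)=o(n)$ and an initial error $o(s^{-1/2})$.

We first show that their algorithm, unchanged, reaches the exact minimax rate from any initial value once $n\gtrsim s\log(ed/s)$. Its number of rounds still grows with $M$, and we prove that this is unavoidable when only averaged gradients are used. Our main result, Theorem \ref{t:main}, overcomes this barrier with one additional vector per machine. The contraction factor is then governed by $n+M$, which is at least $2\sqrt N$ however the data are divided.

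The method joins two existing ideas. The first is that truncated normal data satisfy moment equations that are linear in the parameters. This goes back to Amemiya (1973), and we use the weighted score matching form of Hyv\"arinen (2007) and Yu, Drton and Shojaie (2019). The second is to pair an exact gradient with a sketched Hessian (Pilanci and Wainwright, 2016). Yu, Chao and Cheng (2022) pooled the central sample with one vector from each other machine to calibrate a bootstrap, and we pool them in the same way to estimate curvature. The lower bound uses a chain of hidden directions, as in Woodworth and Srebro (2016), and a change of measure in the spirit of Simchowitz, El Alaoui and Recht (2018).

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

\section{The Tobit model and IHT}

\subsection{Local IHT for Tobit model}

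Let $x=(1,x_1,\dots,x_d)'$, $y^*=x'\beta^*+\epsilon$ and $y=\max(y^*,0)$, where $\epsilon\sim\mathcal N(0,\sigma^{*2})$ is independent of $x$. Write $D=I_{y>0}$ and $z=(x',-y)'$, and let $e$ be the last coordinate vector of $\R^{d+2}$. In the parametrization $\theta=(\delta,\gamma)=(\beta/\sigma,1/\sigma)$ of Olsen (1978), one observation has negative log-likelihood
\[
\ell(\theta)=D\{(z'\theta)^2/2-\log\gamma\}-(1-D)\log\Phi(-z'\theta).
\]
Machine $\cM_m$ stores the $n$ observations indexed by $\cH_m$. All $N=nM$ observations are i.i.d.\ unless stated otherwise. Let $\cL_m$ and $\cL_N$ be the averages of $\ell$ over $\cH_m$ and over the whole sample.

The map $P_{s,c_0}$ keeps the $s$ entries of largest magnitude among the first $d+1$, sets the others among them to zero, and replaces the last entry by its maximum with $c_0>0$. Denote its range by $\Theta_{c_0}$. For a vector field $F$, let $\IHT_{c_0}(F,u^0)$ be the result of $T$ iterations of
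\begin{equation}\label{iht}
u^{t+1}=P_{s,c_0}\{u^t-\eta F(u^t)\}.
\end{equation}

\noindent\textbf{Algorithm 1 (Local IHT; YZL).} Return $\IHT_{C^*}(\nabla\cL_1,\theta^0)$, where $C^*$ is a lower bound for $\gamma^*$.

\subsection{Distributed IHT for Tobit model}

A round consists of a broadcast by $\cM_1$ and the replies of the other machines.

\medskip
\noindent\textbf{Algorithm 2 (Distributed IHT; YZL).} For $q=1,\dots,Q$, machine $\cM_1$ broadcasts $\theta^{q-1}$, averages the local gradients, and computes
\[
\theta^q=\IHT_{C^*}\bigl(\nabla\cL_1(\cdot)-\nabla\cL_1(\theta^{q-1})+\nabla\cL_N(\theta^{q-1}),\ \theta^{q-1}\bigr).
\]

Here all information on curvature comes from $n$ observations. The Hessian of the likelihood varies with $\theta$, so a summary of it computed elsewhere is accurate only near one point. We therefore pass to equations with a constant Jacobian. Put $\vartheta=\gamma\theta=(\beta/\sigma^2,1/\sigma^2)$. For $\tau>0$ let $w(y)=\min(y/\tau,1)$ and $\dot w(y)=\tau^{-1}I_{0<y<\tau}$, and define
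\begin{equation}\label{S}
S_i(\vartheta)=w(y_i)z_iz_i'\vartheta+\dot w(y_i)z_i-w(y_i)e,\qquad \bar S=\frac1N\sum_{i=1}^NS_i.
\end{equation}
On $(0,\infty)$, the conditional density $f$ of $y$ given $x$ has logarithmic derivative $z'\vartheta^*$. Since $w(0)=0$,
\begin{equation}\label{stein}
E\{S_i(\vartheta^*)\mid x_i\}=\int_0^\infty\frac{d}{dy}\{w(y)\,z\,f(y)\}\,dy=0.
\end{equation}

\noindent\textbf{Algorithm 3 (Sketched IHT).} Start at $\vartheta^0=\gamma^0\theta^0$.
\begin{enumerate}
\item In round $q=1,\dots,Q$, machine $\cM_1$ broadcasts $\vartheta^{q-1}$, and $\cM_m$ returns $\sum_{i\in\cH_m}S_i(\vartheta^{q-1})$.
\item With its first reply only, $\cM_m$ also sends
\[
\xi_m=n^{-1/2}\sum_{i\in\cH_m}\omega_i\sqrt{w(y_i)}\,z_i,
\]
where the $\omega_i$ are independent uniform signs. Machine $\cM_1$ sets
\[
\widehat A=\frac1{n+M}\Bigl\{\sum_{i\in\cH_1}w(y_i)z_iz_i'+\sum_{m=1}^M\xi_m\xi_m'\Bigr\}.
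\]
\item At the end of round $q$, machine $\cM_1$ computes
\[
\vartheta^q=\IHT_{C^{*2}}\bigl(\bar S(\vartheta^{q-1})+\widehat A(\,\cdot-\vartheta^{q-1}),\ \vartheta^{q-1}\bigr).
\]
\item Return $\widehat\theta=\vartheta^Q/\sqrt{e'\vartheta^Q}$.
\end{enumerate}
Each machine sends $Q+1$ vectors of length $d+2$ in total. The matrix $\widehat A$ need not be formed, since multiplying by it costs $O\{(n+M)d\}$ operations.

When nothing is known about the sizes of $\beta^*$ and $\sigma^*$, we first standardize the response. This costs no extra round.

\medskip
\noindent\textbf{Algorithm 4 (Standardized sketched IHT).}
\begin{enumerate}
\item On $\cM_1$, apply $T$ steps of ordinary IHT, with sparsity $\bar s$ and started at zero, to $(2n)^{-1}\sum_{\cH_1}D_i(y_i-x_i'\beta)^2$. Call the result $\bar\beta$. Round $\{n^{-1}\sum_{\cH_1}D_i(y_i-x_i'\bar\beta)^2\}^{1/2}$ down to an integer power of two, and call it $\bar\sigma$.
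\item Take $\tau=\bar\sigma$. Replace $z$ by $\bar z=(x',-(y-x'\bar\beta)/\bar\sigma)'$, replace $\dot w$ by $\bar\sigma\dot w$ in \eqref{S}, and replace $C^{*2}$ by a small constant $c_0$. Run steps 1--3 of Algorithm 3 from $\vartheta^0=\IHT_{c_0}(n^{-1}\sum_{\cH_1}S_i,\,c_0e)$.
\item Write $\vartheta^Q=(v,\lambda)$. Return $\widehat\beta=\bar\beta+\bar\sigma v/\lambda$ and $\widehat\sigma=\bar\sigma/\sqrt\lambda$.
\end{enumerate}

\section{Convergence and statistical rates}

Let $1\le s_0\le s\le d$ and $r=2s+s_0+1$. Throughout, $k$ is any number with
\[
k\ge s\log(ed/s).
\]
The letters $c,C$ denote positive constants that depend only on the constants in the assumptions, and $a\lesssim b$ means $a\le Cb$. Unmarked norms are Euclidean or spectral, and $\psi_2,\psi_1$ mark the sub-Gaussian and sub-exponential norms.

\begin{itemize}
\item \textbf{Assumption 1 (Truncation and sparsity)}: $\|\beta^*\|_0\le s_0$, and the constant $C^*$ satisfies $0<C^*<\gamma^*$.
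\item \textbf{Assumption 2 (Sparse eigenvalues)}: (i) For positive constants $C_1,\tilde C_2$ and all $r$-sparse unit $a$, $E\{D(a'z)^2\}\ge C_1$ and $E(a'z)^2\le\tilde C_2$. (ii) With $C_2=\tilde C_2+(C^*)^{-2}$ and a constant $\kappa_0<1$,
\[
\bigl(1+\sqrt{s_0/s}\bigr)\frac{C_2-C_1}{C_2+C_1}\le\kappa_0,\qquad s=O(s_0).
\]
\item \textbf{Assumption 3 (Sub-Gaussian designs)}: $\|a'x\|_{\psi_2}\le K$ for all unit $a$.
\end{itemize}

\begin{remark}
These are the model assumptions of YZL. Taking $a=\theta^*/\|\theta^*\|$ in Assumption 2(i) gives $\|\theta^*\|^2\le1/C_1$. Hence $\beta^*$, $\sigma^*$, $\gamma^*$ and $\vartheta^*$ are bounded, and $z$ is sub-Gaussian. For the smallest $k$, $\sqrt{k/N}$ is the minimax rate for pooled data even without censoring (Raskutti, Wainwright and Yu, 2011). Taking $k\asymp s\log(d\vee n)$ gives the rate of YZL with at least their confidence level.
\end{remark}

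In Theorems \ref{t:local}--\ref{t:main} we take $\eta=2/(C_1+C_2)$ and $T\ge C\log N$, and we put $\kappa=(1+\kappa_0)/2$. The first two results concern the algorithms of YZL.

\begin{theorem}[Local IHT for Tobit]\label{t:local}
Let Assumptions 1--3 hold and $n\ge Ck$. With probability at least $1-e^{-k}$, for all $\theta^0\in\Theta_{C^*}$ and all $t$, the iterates of Algorithm 1 satisfy
\[
\|\theta^t-\theta^*\|\le\kappa^t\|\theta^0-\theta^*\|+C\sqrt{k/n}.
\]
\end{theorem}

This is the behaviour expected from the general theory of Jain et al.\ (2014). The next result also needs the sharp size of the error in the Hessian, uniformly over an unbounded parameter set.

\begin{theorem}[Distributed IHT for Tobit]\label{t:dist}
Let Assumptions 1--3 hold and $n\ge Ck$. With probability at least $1-e^{-k}$, for all $\theta^0\in\Theta_{C^*}$ and all $Q$, Algorithm 2 satisfies
\[
\|\theta^Q-\theta^*\|\le(Ck/n)^{Q/2}\|\theta^0-\theta^*\|+C\sqrt{k/N}.
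\]
\end{theorem}

Our main theorem replaces $n$ by $n+M$, both in the condition and in the contraction factor.

\begin{theorem}[Sketched IHT for Tobit]\label{t:main}
Let $\tau$ be a sufficiently small constant.

(a) Let Assumptions 1--3 hold and $n+M\ge Ck$. With probability at least $1-e^{-k}$, for all $\theta^0\in\Theta_{C^*}$ and all $Q$, Algorithm 3 satisfies
\[
\|\widehat\theta-\theta^*\|\lesssim\Bigl(\frac{Ck}{n+M}\Bigr)^{Q/2}\|\vartheta^0-\vartheta^*\|+\sqrt{\frac kN}.
\]

(b) Suppose instead that the observations are independent but not necessarily identically distributed, with $y_i=o_i\max(x_i'\beta^*+\epsilon_i,0)$. Here $o_i\in\{0,1\}$ is unobserved and $\epsilon_i\sim\mathcal N(0,\sigma^{*2})$ is independent of $(x_i,o_i)$. Let Assumption 1 hold, let Assumption 2 hold with expectations averaged over $i\le N$, and let every $x_i$ satisfy Assumption 3. If $\widehat A=M^{-1}\sum_m\xi_m\xi_m'$, then (a) holds with $M$ in place of $n+M$.
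\end{theorem}

In part (b), no single site has to identify the model, and the probability of an extra zero may be any unknown function of the site and the covariates. YZL proposed zero inflation as a direction for further work.

By the \emph{default start} we mean the output of Algorithm 1 from $C^*e$ when Theorem \ref{t:local} applies, and $C^*e$ otherwise.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{t:main}(a), with the default start and with probability at least $1-2e^{-k}$,
\begin{equation}\label{rate}
\|\widehat\theta-\theta^*\|^2\lesssim\frac kN+\min\Bigl(1,\frac kn\Bigr)\Bigl(\frac{Ck}{n+M}\Bigr)^Q.
\end{equation}
For fixed $Q$, the right side is $O(k/N)$ in each of the following cases:
\begin{itemize}
\item[(i)] $n\ge Ck$ and $k\le(n+M)^{1-1/Q}$;
\item[(ii)] $k\le N^{1/2-1/Q}$, with no condition on $n$.
\end{itemize}
\end{corollary}

Thus two rounds suffice for every $M$ when $n\ge Ck^2$. Under the sample size condition of YZL, three rounds suffice for every $M$ as long as $\log d\le n^{1/3}$.

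By Remark 1, the assumptions so far force a bounded signal-to-noise ratio. The next theorem removes this restriction and the need to know $C^*$.

\begin{theorem}[Arbitrary signal and noise scales]\label{t:scale}
Let $\beta^*$ be any $s_0$-sparse vector and $\sigma^*$ any positive number. Let Assumption 3 hold, and suppose $E\{D(a'x)^2\}\ge C_1$ for all $Cs_0$-sparse unit $a$. There are $\bar s\asymp s\asymp s_0$, step sizes and $c_0$, determined by $s_0,C_1,K$, with the following property. If $n\ge Ck$ and $T\ge C\log(N+\|\beta^*\|/\sigma^*)$, then with probability at least $1-e^{-k}$ Algorithm 4 satisfies
\[
\|\widehat\beta-\beta^*\|+|\widehat\sigma-\sigma^*|\lesssim\sigma^*\Bigl\{\sqrt{\frac kN}+\sqrt{\frac kn}\Bigl(\frac{Ck}{n+M}\Bigr)^{Q/2}\Bigr\}.
\]
All constants depend only on $C_1$ and $K$.
\end{theorem}

We turn to optimality. In a \emph{$(Q,B)$-protocol}, $\cM_1$ starts with its own sample and independent randomness. In round $q$ it broadcasts some $\delta^q\in\R^{d+1}$ and is told all $N$ responses and all $N$ values $x_i'\delta^q$. It then chooses $B$ weight vectors $v\in\R^N$ and receives the exact sums $\sum_iv_ix_i$. After $Q$ rounds it outputs $\widehat\theta$. Every choice is an arbitrary measurable function of what it has seen. Algorithm 2 is such a protocol with $B=1$, as is any method that receives one averaged gradient per round. Algorithm 3 is one with $B=M+1$.

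\begin{theorem}[Lower bound]\label{t:lower}
Let $Q<s_0$, let $d\ge s_0^{25}$, and let $d$ exceed an absolute constant. Consider a $(Q,B)$-protocol, and assume one of the following:
\begin{itemize}
\item[(i)] $d\ge(N+B)^{25}$;
\item[(ii)] the broadcasts and the output always have at most $d^{1/5}$ nonzero entries.
\end{itemize}
Then there is a Tobit model with Gaussian covariates, satisfying Assumptions 1, 2(i) and 3 with absolute constants, in which with probability at least $1/2$
\[
\|\widehat\theta-\theta^*\|^2\ge\prod_{q=0}^Q\frac1{1600(Q+1)}\min\Bigl(1,\frac{s_0\log d}{n+qB}\Bigr).
\]
\end{theorem}

In this range the smallest $k$ is of order $s_0\log d$. Combine the theorem with the pooled minimax bound. Then $B=M+1$ shows that \eqref{rate} is optimal in its class, up to a factor depending only on $Q$. Likewise $B=1$ shows that Theorem \ref{t:dist} with the default start is optimal for averaged gradients. For $B=1$ and $n\ge s_0\log d$, each factor in the product is at least $1/(3200n)$. A squared error below $Ck/N$ therefore requires
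\[
Q+1\ge\min\Bigl\{s_0,\ \frac{\log(N/(Ck))}{\log(3200n)}\Bigr\}.
\]
This can tend to infinity in regimes where Algorithm 3 needs two rounds.

\begin{remark}
The count $Q\asymp\log N/\log n$ of YZL needs a further condition such as $k\le n^{1-c}$, under which it follows from Theorem \ref{t:dist}. To see this, take $M=n$, $s_0\asymp\log n$ and $\log d\asymp n/\log^3n$. Their sample size condition holds, the default start meets their initial condition, and $\log N/\log n=2$. For bounded $Q$, however, Theorem \ref{t:lower} gives a squared error of at least a negative power of $\log n$, while $k/N=o(1/n)$.
\end{remark}

\section{Conclusion}

In the sparse Tobit model, the number of rounds needed for the pooled rate need not grow with the number of machines. Linear moment equations let every machine contribute to a single estimate of curvature that is valid over the whole parameter space.

Several questions remain. Theorem \ref{t:lower} covers weighted sums of covariates, not arbitrary messages, and its dependence on $Q$ does not match the upper bound. The moment equations may lose a constant factor in efficiency against the likelihood. As in YZL, the tuning parameters depend on $s_0$ and on population constants. Finally, the sketches carry no formal privacy guarantee.

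\appendix
\section*{Appendix: Proofs}

We begin with the main theorem. The four lemmas used in the proofs are collected at the end. We need the following notation and facts.
\begin{itemize}
\item For a vector $v$ and a symmetric matrix $A$, put $\|v\|_{(j)}=\max_{|I|\le j}\|v_I\|$ and $\|A\|_{(j)}=\max_{|I|\le j}\|A_{II}\|$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.
\item Put $\Delta_0=(1-\kappa_0)/(4\eta)$. A symmetric $A$ is \emph{admissible} if $C_1-\Delta_0\le a'Aa\le C_2+\Delta_0$ for all $r$-sparse unit $a$.
\item Let $g(t)=\phi(t)/\Phi(-t)$ and $h=g'$. By Sampford (1953), $h$ is increasing and $0<h<1$. In particular $0<g(t)\le1+|t|$. Differentiation gives
\begin{align}
\nabla\ell(\theta)&=\{Dz'\theta+(1-D)g(z'\theta)\}z-De/\gamma,\label{grad}\\
\nabla^2\ell(\theta)&=\{D+(1-D)h(x'\delta)\}zz'+Dee'/\gamma^2.\label{hess}
\end{align}
For $\gamma\ge C^*$, the $r$-sparse eigenvalues of $H(\theta)=E\nabla^2\ell(\theta)$ therefore lie in $[C_1,C_2]$.
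\item Each proof uses Lemmas \ref{l:conc} and \ref{l:hess} a bounded number of times. We take their constant $c_1$ so large that the total failure probability is at most $e^{-k}$, and we work on the complementary event.
\end{itemize}

\subsection*{Proof of Theorem \ref{t:main} and Corollary \ref{cor}}

We prove (a) and (b) together. Let
\[
u_i=\sqrt{w(y_i)}\,z_i,\qquad A_N=\frac1N\sum_iu_iu_i',\qquad A=EA_N.
\]
The argument of Remark 1 applies in both settings, so $\vartheta^*$ is bounded and the $u_i$ are uniformly sub-Gaussian.

We have $0\le D_i-w(y_i)\le I_{0<y_i<\tau}$ and $P(0<y_i<\tau)\le\tau\gamma^*$. By the Cauchy--Schwarz inequality,
\[
C_1-C\sqrt\tau\le a'Aa\le\tilde C_2
\]
for $r$-sparse unit $a$. Fix $\tau$ with $C\sqrt\tau\le\Delta_0/2$.

Each $\xi_m$ is a normalized sum of independent centred sub-Gaussian vectors, so it is sub-Gaussian with bounded norm (Vershynin, 2018, Proposition 2.6.1). The $\xi_m$ are independent, and the random signs give $E\xi_m\xi_m'=n^{-1}\sum_{\cH_m}Eu_iu_i'$. Hence $E\widehat A=A$ in both (a) and (b). Put $\bar n=n+M$ in (a) and $\bar n=M$ in (b). Apply Lemma \ref{l:conc} to $A_N$ and, separately, to each sum in $\widehat A$. Since $k\le\bar n\le2N$,
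\begin{equation}\label{dev}
\|\widehat A-A\|_{(3r)}+\|A_N-A\|_{(3r)}\le C\sqrt{k/\bar n}.
\end{equation}
In particular, $\widehat A$ is admissible when $\bar n\ge Ck$.

By \eqref{stein}, $S_i(\vartheta^*)$ is centred. This remains true in (b): condition on $(x_i,o_i)$, and note that $S_i=0$ when $o_i=0$. For unit $a$,
\[
|a'S_i(\vartheta^*)|\le|a'z_i|\,|z_i'\vartheta^*|+|a'z_i|/\tau+1,
\]
which has bounded $\psi_1$ norm. Lemma \ref{l:conc} gives $\|\bar S(\vartheta^*)\|_{(3r)}\lesssim\sqrt{k/N}$.

The identity $\bar S(\vartheta)=A_N(\vartheta-\vartheta^*)+\bar S(\vartheta^*)$ is exact. Apply Lemma \ref{l:iht}(b) with $F_N=\bar S$ and $F_1(\vartheta)=\widehat A(\vartheta-\vartheta^*)$ to obtain
\[
\|\vartheta^Q-\vartheta^*\|\le(Ck/\bar n)^{Q/2}\|\vartheta^0-\vartheta^*\|+C\sqrt{k/N}.
\]
The last coordinates of $\vartheta^Q$ and $\vartheta^*$ are at least $C^{*2}$, so
\[
\|\widehat\theta-\theta^*\|\le\Bigl(\frac1{C^*}+\frac{\|\vartheta^*\|}{2C^{*3}}\Bigr)\|\vartheta^Q-\vartheta^*\|.
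\]
This proves the theorem.

The map $\theta\mapsto\gamma\theta$ is Lipschitz on bounded sets. By Theorem \ref{t:local}, the default start thus has $\|\vartheta^0-\vartheta^*\|^2\lesssim\min(1,k/n)$, which gives \eqref{rate}. In case (i), $\{k/(n+M)\}^Q\le1/M$. In case (ii), $n+M\ge\sqrt N$ gives $\{k/(n+M)\}^Q\le1/N$. \qed

\subsection*{Proof of Theorems \ref{t:local} and \ref{t:dist}}

For $j\in\{1,N\}$ and $\theta\in\Theta_{C^*}$, write
\[
\nabla\cL_j(\theta)=A_j(\theta)(\theta-\theta^*)+\nabla\cL_j(\theta^*),\qquad
A_j(\theta)=\int_0^1\nabla^2\cL_j\{\theta^*+t(\theta-\theta^*)\}\,dt.
\]
Every point on this segment has $\|\delta\|_0\le2s$ and $\gamma\ge C^*$. Use Lemma \ref{l:hess} with sample sizes $n$ and $N$. Simultaneously for all $\theta\in\Theta_{C^*}$, the matrix $A_1(\theta)$ is admissible and
\[
\|A_1(\theta)-A_N(\theta)\|_{(2r)}\lesssim\sqrt{k/n}.
\]
The score $\nabla\ell(\theta^*)$ is centred, and it is sub-exponential by \eqref{grad}. Lemma \ref{l:conc} gives $\|\nabla\cL_1(\theta^*)\|_{(r)}\lesssim\sqrt{k/n}$ and $\|\nabla\cL_N(\theta^*)\|_{(r)}\lesssim\sqrt{k/N}$. The two theorems now follow from parts (a) and (b) of Lemma \ref{l:iht}. \qed

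\subsection*{Proof of Theorem \ref{t:scale}}

Let $Z=\epsilon/\sigma^*$ and $z^\circ=(x',-Z)'$. This vector is sub-Gaussian with a norm that does not depend on $\beta^*$ or $\sigma^*$.

\emph{Step 1: eigenvalues.} We claim that, for each constant $R\ge0$,
\begin{equation}\label{eig}
E\{I_{y>R\sigma^*}(a'z^\circ)^2\}\ge c(R)\|a\|^2
\end{equation}
whenever $a=(a_1,a_2)$ and $a_1$ is as sparse as the hypothesis requires. Put $t=-x'\beta^*/\sigma^*$. For any $t_0$,
\[
C_1\|a_1\|^2\le E\{\Phi(-t)(a_1'x)^2\}\le E\{I_{t\le t_0}(a_1'x)^2\}+C\Phi(-t_0)\|a_1\|^2.
\]
For a large constant $t_0$, this yields $E\{I_{t\le t_0}(a_1'x)^2\}\ge C_1\|a_1\|^2/2$. Taking $a_1$ to be the intercept direction gives $P(t\le t_0)\ge C_1/2$. On $\{t\le t_0\}$, the event $Z>t_0+R$ implies $y>R\sigma^*$. The quadratic form $(\alpha,a_2)\mapsto E\{I_{Z>t_0+R}(\alpha-a_2Z)^2\}$ is positive definite. Conditioning on $x$ proves \eqref{eig}.

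\emph{Step 2: the pilot.} By \eqref{eig} with $R=0$ and Lemma \ref{l:conc}, the sparse eigenvalues of $W=n^{-1}\sum_{\cH_1}D_iz_i^\circ z_i^{\circ\prime}$ lie in an interval $[c,C]$. The least squares gradient is $W_{11}(\beta-\beta^*)+\sigma^*W_{12}$, where $W_{11},W_{12}$ are the upper blocks of $W$. Choose $\bar s/s_0$ and the step size as Lemma \ref{l:iht} requires for this interval. Part (a) of that lemma gives
\[
\|\bar\beta-\beta^*\|\le\kappa^T\|\beta^*\|+C\sigma^*\lesssim\sigma^*.
\]
The mean squared residual equals $a'Wa$ with $a=(\bar\beta-\beta^*,\sigma^*)$. Hence $1/R\le\bar\sigma/\sigma^*\le R$ for a constant $R$. Being a power of two, $\bar\sigma$ lies in a deterministic set with at most $1+2\log_2R$ elements.

\emph{Step 3: the rounds.} Define
\[
G=\begin{pmatrix}I&0\\(\bar\beta-\beta^*)'/\bar\sigma&\sigma^*/\bar\sigma\end{pmatrix},\qquad
\vartheta^\dagger=\frac{\bar\sigma^2}{\sigma^{*2}}\Bigl(\frac{\beta^*-\bar\beta}{\bar\sigma},\,1\Bigr).
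\]
The norms of $G$, $G^{-1}$ and $\vartheta^\dagger$ are bounded. Multiplication by $G'$ enlarges a support by at most $\bar s+s_0$ indices. On $\{y>0\}$ we have $\bar z=Gz^\circ$, and substitution gives
\[
S_i(\vartheta^\dagger)=\frac{\bar\sigma}{\sigma^*}G\zeta_i,\qquad
\zeta_i=-w(y_i)Z_iz_i^\circ+\sigma^*\dot w(y_i)z_i^\circ-w(y_i)e.
\]

Fix $\tau$ at any one of the possible values of $\bar\sigma$. Then $\zeta_i$ does not involve the pilot. It has bounded $\psi_1$ norm, and it is centred by the integration in \eqref{stein}, with $z^\circ$ in place of $z$. Form $A^\circ,A_N^\circ,\widehat A^\circ$ from $\sqrt w\,z^\circ$ as in the proof of Theorem \ref{t:main}. Lemma \ref{l:conc} gives \eqref{dev} for these matrices. In the norm $\|\cdot\|_{(3r)}$, it also bounds the global average of the $\zeta_i$ by $C\sqrt{k/N}$. It bounds their local average, and the deviation of the local Gram matrix from $A^\circ$, by $C\sqrt{k/n}$. By a union bound, all this holds at $\tau=\bar\sigma$.

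The matrices used by the algorithm are obtained from these through $A\mapsto GAG'$. By \eqref{eig}, the sparse eigenvalues of $GA^\circ G'$ lie in an interval $[c',C']$ that does not depend on $s$. Choose $s\asymp\bar s+s_0$ and $\eta$ as Lemma \ref{l:iht} requires for this interval and for target sparsity $\bar s+s_0$. Take $c_0=R^{-2}$. Then
\[
\|GAG'\|_{(2r)}\lesssim\|A\|_{(3r)},\qquad\|G\zeta\|_{(r)}\lesssim\|\zeta\|_{(3r)}
\]
for all symmetric $A$ and all $\zeta$. Lemma \ref{l:iht}(a) gives $\|\vartheta^0-\vartheta^\dagger\|\lesssim\sqrt{k/n}$. Part (b) then bounds $\|\vartheta^Q-\vartheta^\dagger\|$ by a constant times the expression in braces in the theorem.

The last step of Algorithm 4 maps $\vartheta^\dagger$ to $(\beta^*,\sigma^*)$. Since $\lambda\ge c_0$ and $\vartheta^\dagger$ is bounded, the resulting error is at most $C\bar\sigma\|\vartheta^Q-\vartheta^\dagger\|$. \qed

\subsection*{Proof of Theorem \ref{t:lower}}

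\emph{Step 1: the models.} Put $L=Q+1$, $b=\lfloor s_0/L\rfloor$ and $p=\lfloor d/s_0\rfloor$. Then $b\ge s_0/(2L)$ and $p\ge d^{24/25}/2\ge\sqrt d$. Partition $\{1,\dots,d\}$ into $Lb$ cells of size at least $p$, and assign $b$ cells to each level $l=1,\dots,L$. Independently for each cell $a$, draw an index $\pi_a$ uniformly from it.

In the space with coordinates $(y^*,x_1,\dots,x_d)$, let $f_0$ and $e_j$ be the coordinate vectors of $y^*$ and $x_j$. Let $f_l=b^{-1/2}\sum e_{\pi_a}$, where the sum is over the cells of level $l$. Set
\[
m_l=\max\{s_0\log d,\ n+(l-1)B\},\qquad\rho_l=\Bigl(\frac{b\log p}{100\,m_l}\Bigr)^{1/2},\qquad\rho_{L+1}=0.
\]
The $\rho_l$ are nonincreasing and at most $1/10$. Given $\pi$, let $(y^*,x_1,\dots,x_d)$ be centred Gaussian with covariance
\[
\Gamma=I+\sum_{l=1}^L\rho_l(f_{l-1}f_l'+f_lf_{l-1}').
\]
Then $\|\Gamma-I\|\le1/5$. This is a Tobit model with zero intercept, $4/5\le\sigma^{*2}\le1$, and $\beta^*=\sum_{l=1}^Lt_lf_l$, where the normal equations read
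\[
t_l+\rho_lt_{l-1}+\rho_{l+1}t_{l+1}=0\quad(1\le l\le L),\qquad t_0=-1,\quad t_{L+1}=0.
\]
Backward induction gives $|t_{l+1}|\le|t_l|$ and $0.9|t_l|\le\rho_l|t_{l-1}|\le1.1|t_l|$. Hence $|t_L|\ge\prod_l(\rho_l/1.1)$.

Assumption 1 holds with $C^*=1/2$. Assumption 3 and the upper bound in Assumption 2(i) are immediate. For a centred variable $\chi$ that is jointly Gaussian with $y^*$, we have $E(D\chi^2)=E\chi^2/2$ and $|E(D\chi)|\le(E\chi^2/2\pi)^{1/2}$. Thus
\[
E\{D(a_0+\chi)^2\}\ge\{1/2-(2\pi)^{-1/2}\}(a_0^2+E\chi^2),
\]
and Assumption 2(i) holds with $C_1=1/20$.

\emph{Step 2: exposure.} Let $\delta^L$ consist of the first $d+1$ entries of the output. Let $U_a^q$ be the span of the restrictions of $\delta^1,\dots,\delta^q$ to cell $a$. Take $\nu=p^{-1/5}$ in case (i) and $\nu=0$ in case (ii). Call $a$ \emph{exposed at time $q$} if $\|\Pi_{U_a^q}e_{\pi_a}\|>\nu$.

For a cell $a$ of level at least $q\ge1$, let $\mathcal E_{q,a}$ be the event that $a$ is exposed at time $q$, while no cell of level at least $q-1$ is exposed at time $q-1$. Nothing is exposed at time $0$. If none of these events occurs, then by induction no cell of level $L$ is exposed at time $L$. For each such cell, $e_{\pi_a}$ has squared distance at least $1-\nu^2$ from $U_a^L$. As $\gamma^*\ge1$,
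\[
\|\widehat\theta-\theta^*\|^2\ge(1-\nu^2)t_L^2\ge\prod_{l=1}^L\frac{\rho_l^2}4\ge\prod_{l=1}^L\frac{s_0\log d}{1600\,L\,m_l}.
\]
This is the asserted bound. It remains to show that $\sum_{q,a}P(\mathcal E_{q,a})\le1/2$ for random $\pi$, since the same inequality then holds for some fixed $\pi$.

\emph{Step 3: reduction to a small sample.} Fix $q$, a cell $a$ of level $l\ge q$, and all indices of $\pi$ except $\pi_a$. Suppose first that $q\ge2$. Condition on the randomness of the protocol, and on all $N$ values of $y^*$ and of the covariates in cells of level at most $q-2$.

The matrix of the remaining covariates equals $\mu+Y$. Here $\mu$ is its conditional mean, and $Y$ has i.i.d.\ $\mathcal N(0,\Sigma)$ rows. The Schur complement $\Sigma$ differs from the corresponding block of $\Gamma$ by a multiple of $f_{q-1}f_{q-1}'$. Neither this multiple, nor $\mu$, nor the law of the conditioning variables depends on $\pi_a$. Moreover $\|\Sigma-I\|\le1/5$, and $\Sigma-I$ is supported on the span $\cF$ of the $e_{\pi_{a'}}$ of level at least $q-1$.

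The first $q-1$ rounds can be carried out through queries to $Y$. The central sample and the weighted sums take $n+(q-1)B\le m_l$ left queries $v\mapsto Y'v$. The values $x_i'\delta^{q'}$, $q'<q$, take at most $s_0Q$ right queries $u\mapsto Yu$, one for each cell and round. The right queries span $U=\bigoplus_{a'}U_{a'}^{q-1}$. Since the cells are disjoint, $\|\Pi_{\cF}\Pi_U\|\le\nu$ on $\mathcal E_{q,a}$. By Lemma \ref{l:sim},
\begin{equation}\label{simb}
P(\mathcal E_{q,a})\le P_{\rm sim}(a\text{ is exposed at time }q)+C\nu\{n+Q(B+s_0)\}\sqrt N.
\end{equation}
The simulated run depends on $\pi_a$ only through at most $m_l$ independent $\mathcal N(0,\Sigma)$ vectors. For $q=1$ the real run already has this form, with $\Sigma=\Gamma$, because $\delta^1$ uses only the central sample.

\emph{Step 4: change of measure.} Column $\pi_a$ of $\Sigma$ has diagonal entry $1$ and off-diagonal part $b^{-1/2}(\rho_lf_{l-1}+\rho_{l+1}f_{l+1})$. Delete this part from the row and the column, and call the result $\Sigma_0$. It does not depend on $\pi_a$. Under $\Sigma$, the squared multiple correlation of coordinate $\pi_a$ with the other coordinates satisfies
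\[
\varsigma^2\le\frac54\cdot\frac{2\rho_l^2}b=\frac{\log p}{40\,m_l}\le\frac1{40}.
\]
After whitening the other coordinates, the two laws differ only in one pair with correlation $\varsigma$. The likelihood ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma_0)$ therefore has second moment $(1-\varsigma^2)^{-1}$ under $\Sigma_0$. For at most $m_l$ vectors, the second moment is at most $\exp(2m_l\varsigma^2)\le p^{1/20}$.

If the simulator is given $\mathcal N(0,\Sigma_0)$ vectors, then $U_a^q$ is independent of $\pi_a$. The number of indices $j$ with $\|\Pi_{U_a^q}e_j\|>\nu$ is at most $J$, where $J=L/\nu^2$ in case (i) and $J=Ld^{1/5}$ in case (ii). By the Cauchy--Schwarz inequality, averaging over $\pi_a$,
\[
P_{\rm sim}(a\text{ is exposed at time }q)\le(p^{1/20}J/p)^{1/2}.
\]

There are at most $s_0^2\le d^{2/25}$ pairs $(q,a)$. In case (i), $N$ and $B$ are at most $d^{1/25}$, so the sum of the bounds \eqref{simb} is at most $Cd^{9/50}p^{-1/5}\le Cd^{-0.012}$. In case (ii) the last term of \eqref{simb} vanishes, and the sum is at most $d^{1/5}p^{-19/40}\le Cd^{-1/4}$. Both are below $1/2$ for large $d$. \qed

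\subsection*{Technical Lemmas}

The first lemma is deterministic. It holds for any numbers $0<C_1\le C_2$ and $s_0\le s$ satisfying the inequality in Assumption 2(ii), with $\eta=2/(C_1+C_2)$. It also holds when the last coordinate is absent. Its thresholding step follows Jain et al.\ (2014) and YZL.

\begin{lemma}\label{l:iht}
Let $u^*\in\Theta_{c_0}$ have at most $s_0$ nonzero entries among its first $d+1$.

(a) Suppose $F(u)=A(u)(u-u^*)+\zeta$ on $\Theta_{c_0}$, with every $A(u)$ admissible. For $u^0\in\Theta_{c_0}$, the iterates \eqref{iht} satisfy
\[
\|u^t-u^*\|\le\kappa^t\|u^0-u^*\|+2\eta\|\zeta\|_{(r)}/(1-\kappa).
\]

(b) Suppose $F_j(u)=A_j(u)(u-u^*)+\zeta_j$ on $\Theta_{c_0}$ for $j\in\{1,N\}$, with $A_1(u)$ admissible, $A_N(u)$ symmetric, and $\|A_N(u)-A_1(u)\|_{(2r)}\le\varrho$. Let $u_0\in\Theta_{c_0}$ and
\[
u_q=\IHT_{c_0}\{F_1(\cdot)-F_1(u_{q-1})+F_N(u_{q-1}),\,u_{q-1}\}.
\]
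If $\kappa^T\le\varrho\le c$, then $\|u_Q-u^*\|\le(C\varrho)^Q\|u_0-u^*\|+C\|\zeta_N\|_{(r)}$.
\end{lemma}

\noindent\textbf{Proof.} (a) Put $v=u^t-\eta F(u^t)$. Let $S$ be the set of $s$ retained indices, and let $S_0$ be the support of the first $d+1$ entries of $u^*$. The set $I=S\cup S_0\cup\operatorname{supp}(u^t)$ contains the last index and has at most $r$ elements. The entries of $v$ on $S_0\setminus S$ are no larger in magnitude than those on $S\setminus S_0$, and $|S_0\setminus S|\le(s_0/s)|S\setminus S_0|$. Hence
\[
\|v_{S_0\setminus S}\|\le\sqrt{s_0/s}\,\|v_{S\setminus S_0}\|\le\sqrt{s_0/s}\,\|(v-u^*)_I\|.
\]
Raising the last entry to $c_0$ does not increase its error. Therefore
\begin{align*}
\|u^{t+1}-u^*\|&\le\bigl(1+\sqrt{s_0/s}\bigr)\|(v-u^*)_I\|\\
&\le\bigl(1+\sqrt{s_0/s}\bigr)\Bigl\{\Bigl(\frac{C_2-C_1}{C_2+C_1}+\eta\Delta_0\Bigr)\|u^t-u^*\|+\eta\|\zeta\|_{(r)}\Bigr\}.
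\end{align*}
The right side is at most $\kappa\|u^t-u^*\|+2\eta\|\zeta\|_{(r)}$. Now iterate.

(b) The field in round $q$ has the form required in (a), with $A=A_1$ and
\[
\zeta=\{A_N(u_{q-1})-A_1(u_{q-1})\}(u_{q-1}-u^*)+\zeta_N.
\]
Since $u_{q-1}-u^*$ is $r$-sparse, $\|u_q-u^*\|\le C\varrho\|u_{q-1}-u^*\|+C\|\zeta_N\|_{(r)}$. Iterate, using $C\varrho\le1/2$. \qed

\begin{lemma}\label{l:conc}
Let $u_1,\dots,u_m$ be independent, and let $\zeta_1,\dots,\zeta_m$ be independent and centred. Suppose that $\|a'u_i\|_{\psi_2}$ and $\|a'\zeta_i\|_{\psi_1}$ are bounded by a constant for all unit $a\in\R^{d+2}$. For every constant $c_1$ there is $C$ such that, with probability at least $1-e^{-c_1k}$,
\[
\Bigl\|\sum_i(u_iu_i'-Eu_iu_i')\Bigr\|_{(3r)}+\Bigl\|\sum_i\zeta_i\Bigr\|_{(3r)}\le C(\sqrt{mk}+k).
\]
\end{lemma}

\noindent\textbf{Proof.} Take a $1/4$-net of size at most $9^{3r}$ in the unit sphere of each coordinate subspace of dimension $\min(3r,d+2)$. The union $\mathcal V$ has at most $e^{Ck}$ elements. For all symmetric $A$ and all $v$,
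\[
\|A\|_{(3r)}\le2\max_{a\in\mathcal V}|a'Aa|,\qquad\|v\|_{(3r)}\le2\max_{a\in\mathcal V}|a'v|.
\]
By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), a sum of $m$ independent centred variables with bounded $\psi_1$ norms exceeds $C(\sqrt{mt}+t)$ in magnitude with probability at most $2e^{-t}$. Take $t$ to be a large multiple of $k$ and use a union bound over $\mathcal V$. \qed

\begin{lemma}\label{l:hess}
Let Assumptions 1--3 hold and $n\ge k$. For every constant $c_1$ there is $C$ such that, with probability at least $1-e^{-c_1k}$,
\[
\sup_{\|\delta\|_0\le2s,\ \gamma\ge C^*}\|\nabla^2\cL_1(\theta)-H(\theta)\|_{(2r)}\le C\sqrt{k/n}.
\]
\end{lemma}

\noindent\textbf{Proof.} Hoeffding's inequality for $\sum D_i$ handles the last term of \eqref{hess}. Since $h$ is increasing with values in $(0,1)$, the weight
\[
D+(1-D)h(x'\delta)=\int_0^1I\{y>0\text{ or }h(x'\delta)>v\}\,dv
\]
is an average of indicators from the class
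\[
\mathcal A=\bigl\{\{y>0\}\cup\{x'\delta>t\}:\ \|\delta\|_0\le2s,\ -\infty\le t\le\infty\bigr\}.
\]
Apply Sauer's lemma for each support. On $j\ge2s+1$ points, $\mathcal A$ picks out at most $e^{Cs\log(ed/s)}\{ej/(2s+1)\}^{2s+1}$ subsets. Its VC dimension is therefore at most $Ck$.

Fix $a$ in the net $\mathcal V$ of Lemma \ref{l:conc}, and put $X_i=(a'z_i)^2$. It suffices to show that
\[
\sup_{A\in\mathcal A}\Bigl|\sum_i\{X_iI_A(z_i)-EX_iI_A(z_i)\}\Bigr|\lesssim\sqrt{nk}
\]
except with probability $3e^{-t}$, where $t$ is any prescribed constant multiple of $k$. Split $X_i$ as $(X_i\wedge R)+(X_i-R)_+$, with $R=\sqrt{n/k}$.

Let $Z$ be the supremum for the first part. The maximal inequality for VC classes, with envelope $X_i\wedge R$, gives $EZ\lesssim(nkEX_1^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). The summands are bounded by $R$ and have bounded variance. Talagrand's inequality in the form of Bousquet (2002) then gives
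\[
Z\le2EZ+C(\sqrt{nt}+Rt)\lesssim\sqrt{nk}
\]
with probability at least $1-e^{-t}$.

The supremum for the second part is at most $\sum_i(X_i-R)_++nE(X_1-R)_+$. We have $nE(X_1-R)_+\le nEX_1^2/R\lesssim\sqrt{nk}$. By Bernstein's inequality, the sum is within $C(\sqrt{nt}+t)\lesssim\sqrt{nk}$ of its mean, except with probability $2e^{-t}$. \qed

\begin{lemma}\label{l:sim}
Let $Y$ have $N$ independent $\mathcal N(0,\Sigma)$ rows, where $\|\Sigma-I\|\le1/5$ and $\Sigma-I=\Pi_{\cF}(\Sigma-I)\Pi_{\cF}$. An adaptive procedure makes at most $\bar m$ queries of the forms $Y'v$ (left) and $Yu$ (right), of which at most $m$ are left queries. There is a simulator of the answers that uses $m$ independent $\mathcal N(0,\Sigma)$ vectors, depends on $\Sigma$ and $\cF$ in no other way, and has the following property. Let $0\le\nu\le1$, and let $\mathcal E$ be a set of transcripts on which the span $U$ of the right queries satisfies $\|\Pi_{\cF}\Pi_U\|\le\nu$. Then, for an absolute constant $C$,
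\[
P(\mathcal E)\le P_{\rm sim}(\mathcal E)+C\nu\bar m\sqrt N.
\]
\end{lemma}

\noindent\textbf{Proof.} We may assume that each query is a unit vector orthogonal to the earlier queries on its side. Let the columns of $V$ and $U$ be the left and right queries made so far, and let $V_\perp,U_\perp$ be orthonormal complements. The new information in a right query $u$ is $V_\perp'Yu$, and the simulator replaces it by a standard Gaussian vector. The new information in a left query $v$ is $U_\perp'Y'v$, and the simulator replaces it by $U_\perp'\xi$, where $\xi$ is its next unused $\mathcal N(0,\Sigma)$ vector.

Stop both runs just before any query that would make $\|\Pi_{\cF}U\|>\nu$. No stopping occurs on $\mathcal E$, so it is enough to compare the stopped runs. Put
\[
R=V_\perp'YU,\qquad G=U'\Sigma U,\qquad\Lambda=U_\perp'\Sigma U=U_\perp'(\Sigma-I)\Pi_{\cF}U.
\]
Then $\|G^{-1}\|\le5/4$ and $\|\Lambda\|\le\nu/5$. In the real run, given the past, $V_\perp'YU_\perp$ has independent Gaussian rows, with mean matrix $RG^{-1}\Lambda'$ and row covariance $U_\perp'\Sigma U_\perp-\Lambda G^{-1}\Lambda'$. For fixed queries this is Gaussian conditioning. It extends to adaptive queries by induction, since each query is a function of the past.

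The new part of a real answer therefore has a conditional mean of norm at most $\nu\|R\|_F/4$. For a right query, its covariance is $\lambda I$ with $|\lambda-1|\le\nu^2/5+\nu^2/20$, in dimension at most $N$. For a left query, its covariance differs from the simulated one by a matrix of rank at most $\bar m$ and norm at most $\nu^2/20$.

For Gaussian laws whose covariances have eigenvalues in $[1/2,2]$, the Kullback--Leibler divergence is at most a constant times the squared distance of the means plus the squared Frobenius distance of the covariances. Each step thus contributes at most $C\nu^2(\|R\|_F^2+N+\bar m)$ to the divergence of the real run from the simulated one.

A left query does not increase $\|R\|_F^2$. After a right query, its conditional expectation in the real run is at most $(1+\nu^2)\|R\|_F^2+2N$. We may assume $\nu^2\bar m\le1$, as the claim is trivial otherwise. Then $E\|R\|_F^2\le6N\bar m$ at every step. By the chain rule, the total divergence is at most $C\nu^2N\bar m^2$. Pinsker's inequality completes the proof. \qed

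\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Amemiya, T. (1973). Regression analysis when the dependent variable is truncated normal. \emph{Econometrica} 41, 997--1016.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27, 265--274.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Comput. Statist. Data Anal.} 51, 2499--2512.

Jacobson, T. and Zou, H. (2024). High-dimensional censored regression via the penalized Tobit likelihood. \emph{J. Bus. Econom. Statist.} 42.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

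Lan, J., Lin, H. and Wang, X. (2024). Minimax and communication-efficient distributed best subset selection with oracle property. arXiv:2408.17276.

Maros, M., Scutari, G., Sun, Y. and Cheng, G. (2025). Decentralized sparse linear regression via gradient-tracking. arXiv:2201.08507.

M\"uller, P. and van de Geer, S. (2016). Censored linear model in high dimensions. \emph{TEST} 25, 75--92.

Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. \emph{Econometrica} 46, 1211--1215.

Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.} 17.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

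Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. \emph{Econometrica} 26, 24--36.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. \emph{ICML}.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}.

Yang, C., Shi, J. and Zhu, Z. (2026). Decentralized sparse quantile regression. arXiv:2611.04612.

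Yang, C., Zhu, Z. and Lian, H. (2024). Distributed iterative hard thresholding for variable selection in Tobit models. arXiv:2405.02539.

Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching for non-negative data. \emph{J. Mach. Learn. Res.} 20.

Yu, Y., Chao, S.-K. and Cheng, G. (2022). Distributed bootstrap for simultaneous inference under high dimensionality. \emph{J. Mach. Learn. Res.} 23.

\endgroup
\end{document}
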